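# On Bayesian Adaptation to Powers of Densities with Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the estimation, in Hellinger distance, of a density $p$ on the unit cube in dimension $d\ge2$, when $p^{1/s}$ belongs to a Sobolev space of dominating mixed smoothness $\alpha>1/2$, for some $s\in[1,2]$. The density may vanish. We determine the minimax rate over balls of sufficiently large radius, including its logarithmic factor. We also construct one discrete prior, free of $n$, $\alpha$, $s$ and the radius, whose posterior contracts at this rate. The rate improves by a power of $\log n$ on the best rate that upper bracketing entropy gives, and for $s<2$ also on the rate derived from the $L_2$-entropy of the ball. Hence the rate equation of Lember and van der Vaart (2007) for scales of Banach spaces is not sharp for this classical scale, and we find exactly how far it can be improved.

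## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a smooth density $p$ that is allowed to come close to zero. The attainable Hellinger accuracy then depends on which power of $p$ is smooth. Lember and van der Vaart (2007, Section 3.1) treat the assumption that $p^{1/s}$ lies in a Banach space $\mathbb B^\alpha$, where both $\alpha$ and $s\in[1,2]$ are unknown. They mix uniform priors on normalized upper brackets, and obtain posterior contraction at the rate that solves

$$H_\alpha(\varepsilon^{2/s})=n\varepsilon^2. \tag{1.1}$$

Here $H_\alpha$ bounds the upper bracketing entropy in $L_2$ of the unit ball of $\mathbb B^\alpha$. They refer to this solution as the optimal rate. For Hölder spaces it agrees with known minimax rates, including that of Birgé (1986) for $s=1$.

Two steps leading to (1.1) could lose information. One is the use of brackets in place of balls. The other is the inequality $|f^{s/2}-g^{s/2}|^2\le|f-g|^s$, which is accurate for $s<2$ only if $f$ and $g$ are no larger than a multiple of their difference. We show that both steps lose for Sobolev spaces of dominating mixed smoothness. The optimal rate for these spaces is given by

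$$\varepsilon_{n,\alpha,s}^2=n^{-\frac{\alpha s}{1+\alpha s}}\,(\log n)^{\frac{(d-1)\alpha s+s/2-1}{1+\alpha s}}. \tag{1.2}$$

We prove the lower bound for all estimators, and attain it adaptively with a posterior distribution.

The second loss has an informal explanation. At resolution $m$ the unit ball has about $2^mm^{d-1}$ degrees of freedom, of total $L_2$-size $\sigma=2^{-\alpha m}$. A typical perturbation that uses them all has negative values of size $\sigma\sqrt m$. Nonnegative functions can therefore carry these perturbations only at height $\sigma\sqrt m$ or more. At that height the squared Hellinger distance is $\sigma^sm^{s/2-1}$, and not $\sigma^s$. The main work is to prove that nonconstant functions, whose level sets may be very irregular, do not give a harder problem.

The $L_2$-entropy of these balls is classical (see Dũng et al. (2017), Chapter 6). Together with the theory of Birgé (1983, 1986) it gives estimators with the rate (1.2) for $s=2$, and with a slower rate for $s<2$. Density estimation under mixed smoothness with $L_q$-losses is studied by Akakpo (2016) and Cleanthous et al. (2019). We know of no earlier determination of the Hellinger rate for $s<2$. Priors on brackets originate in Ghosal et al. (2000), and model weights are studied further in Ghosal et al. (2008).

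The factor $\sqrt m$ also governs the entropy in the uniform norm and the small ball problem for the Brownian sheet. That problem was solved for $d=2$ by Talagrand (1994), and recently in higher dimensions by Bilyk et al. (2026); see also Wengiel (2026) and Malykhin and Temlyakov (2026). Our Lemma 5.2 uses Riesz products with random coefficients, whose nonlinear part is bounded in quadratic mean in a weak norm. This device, with the same critical amplitude, appears in Wengiel (2026). We need a version for one-sided constraints on an arbitrary measurable set. That version alone just fails to reach $s=1$. We close the gap with a density estimate of the type of Solyanik (1993) and a near-diagonality property of multiplication operators.

Section 2 states the results, Section 3 constructs the prior, and Section 4 proves the lower bounds. The approximation result behind the prior is proved in Section 5.

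### 1.1 Notation

The sample space is $\mathcal X=[0,1)^d$, always with $d\ge2$, and $|A|$ is the Lebesgue measure of $A$. For nonnegative integrable functions we put $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Covering numbers are written $N(\varepsilon,\mathcal Q,h)$. The upper bracketing number $N_](\varepsilon,\mathcal Q,h)$ is the least number of functions $w$ such that each $q\in\mathcal Q$ satisfies $q\le w$ and $h(q,w)<\varepsilon$ for one of them.

The space $\mathbb B^\alpha$ is the Hilbert tensor product of $d$ copies of the Sobolev space $H^\alpha[0,1]$, and $\mathbb B_1^\alpha$ is its unit ball. For integer $\alpha$ it consists of the functions whose derivatives of order at most $\alpha$ in each variable are square integrable. For $\alpha>1/2$ it embeds in $L_\infty$. We define

$$\mathcal Q_{\alpha,s}=\{f^s: f\in\mathbb B_1^\alpha,\ f\ge0\},\qquad \mathcal D_{\alpha,s}(K)=\Big\{p\ge0: \int p=1,\ p^{1/s}\in K\mathbb B_1^\alpha\Big\},$$

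and abbreviate

$$J_m=2^m(m+1)^{d-1},\qquad \delta_m^2=2^{-\alpha sm}m^{s/2-1}.$$

Constants $C$, $c$ and those implicit in $\lesssim$ and $\asymp$ never depend on $n$ or $m$. For fixed $\kappa>0$ let $m_n$ be the smallest $m\ge1$ with $n\delta_m^2\le\kappa J_m$. Then $2^{m_n(1+\alpha s)}\asymp n(\log n)^{s/2-d}$, and hence

$$n\delta_{m_n}^2\asymp J_{m_n}\asymp n\varepsilon_{n,\alpha,s}^2. \tag{1.3}$$

## 2 Main results

The first two theorems show that (1.2) is attainable and cannot be improved.

**Theorem 2.1** *For every $d\ge2$ there is a prior $\Pi$ on a countable set of densities with the following property. For all $\alpha>1/2$, $s\in[1,2]$ and $K<\infty$ there is a constant $M$ such that, for all large $n$,*

$$\sup_{p_0\in\mathcal D_{\alpha,s}(K)}P_0^n\,\Pi\big(p: h(p,p_0)>M\varepsilon_{n,\alpha,s}\mid X_1,\dots,X_n\big)\le2e^{-n\varepsilon_{n,\alpha,s}^2}.$$

**Theorem 2.2** *Let $d\ge2$, $\alpha>1/2$ and $s\in[1,2]$. There are positive constants $K_0$ and $c$ such that, for $K\ge K_0$, all large $n$ and every estimator $\hat p_n$,*

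$$\sup_{p_0\in\mathcal D_{\alpha,s}(K)}P_0^n\,h^2(\hat p_n,p_0)\ge c\,\varepsilon_{n,\alpha,s}^2.$$

Since $h^2$ is convex and bounded, Theorem 2.1 implies that the posterior mean has risk $O(\varepsilon_{n,\alpha,s}^2)$. Thus $\varepsilon_{n,\alpha,s}^2$ is the order of the minimax risk for $K\ge K_0$. Some lower bound on $K$ is needed, because a small ball contains no densities.

The third theorem measures the two losses in (1.1).

**Theorem 2.3** *Let $d\ge2$, $\alpha>1/2$ and $s\in[1,2]$. As $\varepsilon\downarrow0$,*

$$\log N(\varepsilon,\mathcal Q_{\alpha,s},h)\asymp\varepsilon^{-\frac2{\alpha s}}\Big(\log\frac1\varepsilon\Big)^{d-1-\frac{2-s}{2\alpha s}}, \tag{2.1}$$

$$\log N_](\varepsilon,\mathcal Q_{\alpha,s},h)\asymp\varepsilon^{-\frac2{\alpha s}}\Big(\log\frac1\varepsilon\Big)^{d-1+\frac1{2\alpha}}. \tag{2.2}$$

Relation (2.2) is a one-sided counterpart of the uniform entropy results cited above, and is included for comparison. Section 3 of Lember and van der Vaart (2007) requires rates $\bar\varepsilon_n$ with $\log N_](\bar\varepsilon_n,\mathcal Q_{\alpha,s},h)\lesssim n\bar\varepsilon_n^2$, of which the solution of (1.1) is an instance. By (2.2), every such rate satisfies

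$$\bar\varepsilon_n^2\gtrsim\varepsilon_{n,\alpha,s}^2(\log n)^{1/(1+\alpha s)}.$$

One might instead insert in (1.1) the $L_2$-entropy without brackets, which has order $\varepsilon^{-1/\alpha}\log^{d-1}(1/\varepsilon)$. The squared rate is then still too large, by the factor $(\log n)^{(1-s/2)/(1+\alpha s)}$.

**Example 2.4** (Bivariate densities.) Let $d=2$, and assume that $p$, $\partial_1p$, $\partial_2p$ and $\partial_1\partial_2p$ are bounded in $L_2$ by a large constant. This is the case $\alpha=s=1$. The squared rate is $n^{-1/2}(\log n)^{3/4}$ from brackets and $n^{-1/2}(\log n)^{1/2}$ from the $L_2$-entropy. The minimax risk has order $n^{-1/2}(\log n)^{1/4}$.

**Remark 2.5** Like other priors on nets, ours is obtained from covering arguments. We make no claim about its computation.

## 3 Priors based on nonlinear nets

### 3.1 A piecewise polynomial basis

Fix $r\in\mathbb N$. Let $\mathcal S_l$ be the space of functions on $[0,1)$ that are polynomials of degree less than $r$ on each dyadic interval of length $2^{-l}$. Put $W_0=\mathcal S_1$ and $W_l=\mathcal S_{l+1}\ominus\mathcal S_l$ for $l\ge1$. Choose an orthonormal basis of $W_l$ in which each function is supported on one dyadic interval of length $2^{-l}$, as in Alpert (1993). The $d$-fold tensor products form an orthonormal basis $\{\psi\}$ of $L_2(\mathcal X)$. We write $f_\psi=\langle f,\psi\rangle$.

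A *box* is a product of dyadic intervals. If its sides have lengths $2^{-j_1},\dots,2^{-j_d}$, then it has *shape* $j$ and *level* $|j|=\sum_ij_i$. Each $\psi$ comes with a box $R_\psi$, of shape $j_\psi$ and level $l_\psi$. We use the following properties.

- The function $\psi$ vanishes off $R_\psi$, and $\|\psi\|_\infty\lesssim2^{l_\psi/2}$.
- On each box of shape $j_\psi+(1,\dots,1)$ it is a polynomial of degree less than $r$ in each variable.
- At most $(2r)^d$ basis functions share a box, so that $O(J_l)$ of them have level $l$.

Furthermore, for $0<\alpha<r$,

$$\sum_\psi2^{2\alpha l_\psi}f_\psi^2\lesssim\|f\|_{\mathbb B^\alpha}^2. \tag{3.1}$$

In one dimension this follows from the Whitney estimate $\operatorname{dist}_{L_2}(f,\mathcal S_l)\lesssim\omega_r(f,2^{-l})_2$ and the identity $H^\alpha=B_{2,2}^\alpha$ (see DeVore and Lorentz (1993)). It extends to $d$ dimensions because a tensor product of bounded Hilbert space operators is bounded.

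Set $a=1/2+1/r$ and $\bar a=1/2+2/r$. For $m\in\mathbb N$ let $\mathcal G_{r,m}$ be the set of $f$ with

$$\sum_{l_\psi\le m}2^{2r(l_\psi-m)}f_\psi^2+\sum_{l_\psi>m}2^{2\bar a(l_\psi-m)}f_\psi^2\le\frac1{16}.$$

The expansions of these functions converge uniformly, as $\bar a>1/2$. Given $\alpha>1/2$, we shall always choose $r$ so that $\bar a\le\alpha<r$. Then (3.1) gives, for a suitable constant $C$,

$$\mathbb B_1^\alpha\subset C2^{-\alpha m}\mathcal G_{r,m},\qquad m\in\mathbb N. \tag{3.2}$$

The following approximation result is the core of the paper. Its proof is in Section 5.

**Proposition 3.1** *For all $r,m\in\mathbb N$ there is a set $\mathcal V_{r,m}$ of bounded functions $v\ge m^{-1/2}$, with $\log\#\mathcal V_{r,m}\lesssim J_m$, such that every nonnegative $f\in\mathcal G_{r,m}$ satisfies, for some $v\in\mathcal V_{r,m}$,*

$$\|f-v\|_2\lesssim1,\qquad\|f-v\|_\infty\lesssim\sqrt m,\qquad\int\frac{(f-v)^2}v\lesssim\frac1{\sqrt m}.$$

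*The constants depend on $r$ and $d$ only.*

One net serves all powers $s\in[1,2]$. Indeed, let $0\le f\in K\mathbb B_1^\alpha$ and $\sigma=CK2^{-\alpha m}$, with $C$ from (3.2). Apply the proposition to $f/\sigma$ and multiply the approximation by $\sigma$. This gives $v\in\sigma\mathcal V_{r,m}$ such that, with $u=f-v$,

$$\int v^{s-2}u^2\le\Big(\int u^2\Big)^{s-1}\Big(\int\frac{u^2}v\Big)^{2-s}\lesssim\delta_m^2,\qquad\int\frac{|u|^{s+1}}v\le\|u\|_\infty^{s-1}\int\frac{u^2}v\lesssim\delta_m^2. \tag{3.3}$$

### 3.2 The prior

Let $S_m$ be the grid in $[1,2]$ with mesh $2^{-2^m}$, and let $\Pi_{r,m}$ be the uniform distribution on

$$\mathcal P_{r,m}=\Big\{\frac{v^t}{\int v^t}: v\in\mathcal V_{r,m},\ t\in S_m\Big\}.$$

We take

$$\Pi=\sum_{r,m\ge1}\lambda_{r,m}\Pi_{r,m},\qquad\lambda_{r,m}\propto\frac{4^{-r-m}}{\#\mathcal P_{r,m}}.$$

These weights decrease exponentially in the entropy of the model, as do the universal weights of Lember and van der Vaart (2007). Because $\log\#\mathcal P_{r,m}\lesssim J_m$ for fixed $r$, there are constants $C_r$ such that

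$$\sum_p\sqrt{\Pi\{p\}}<\infty,\qquad\Pi\{p\}\ge e^{-C_rJ_m}\quad\text{for }p\in\mathcal P_{r,m}. \tag{3.4}$$

The use of summable square roots in the next proof follows Barron and Cover (1991) and Walker (2004).

**Proof of Theorem 2.1:** Let $f=p_0^{1/s}$, let $m=m_n$ with $\kappa=1$, and take $v$ as in (3.3). For $\rho\ge0$ and $y=\rho^{s/2}$,

$$y^3-1-\tfrac32(y^2-1)=(y-1)^2(y+\tfrac12)\le\tfrac52(\rho-1)^2+8|\rho-1|^{s+1}.$$

For $\rho\le2$ this follows from $|y-1|\le|\rho-1|$. For $\rho>2$ the left side is at most $y^3\le\rho^{s+1}$.

Substitute $\rho=f/v$, multiply by $v^s$ and integrate. With $z=\int v^s\lesssim1$ and $q=v^s/z$, the bounds (3.3) give

$$P_0\sqrt{p_0/q}=\sqrt z\int v^s(f/v)^{3s/2}\le\tfrac12\sqrt z\,(3-z)+C\delta_m^2\le1+C\delta_m^2.$$

Let $t\in S_m$ be nearest to $s$, and put $p_*=v^t/\int v^t$. Normalization removes the factor $\sigma$, so $p_*\in\mathcal P_{r,m}$. From $\sigma/\sqrt m\le v\lesssim1$ we get $\|\log v\|_\infty\lesssim m$, and hence $\|\log(q/p_*)\|_\infty\lesssim m2^{-2^m}\lesssim\delta_m^2$. Therefore $P_0\sqrt{p_0/p_*}\le e^{C\delta_m^2}$.

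Write $\Lambda(p)=\prod_i(p/p_0)(X_i)$. By Markov's inequality, the event $\Lambda(p_*)^{-1/2}>e^x$ has probability at most $e^{Cn\delta_m^2-x}$. Off this event, for any set $B$,

$$\Pi(B\mid X_1,\dots,X_n)\le\sum_{p\in B}\sqrt{\Pi(\{p\}\mid X_1,\dots,X_n)}\le\frac{e^x}{\sqrt{\Pi\{p_*\}}}\sum_{p\in B}\sqrt{\Pi\{p\}\Lambda(p)}.$$

Now $P_0^n\sqrt{\Lambda(p)}\le e^{-nh^2(p,p_0)/2}$. By (3.4), the expectation in the theorem is thus at most

$$e^{Cn\delta_m^2-x}+C\exp\big(x+C_rJ_m-\tfrac12M^2n\varepsilon_{n,\alpha,s}^2\big).$$

In view of (1.3), it suffices to take $x$ equal to a large multiple of $n\varepsilon_{n,\alpha,s}^2$, and then $M$ large. All constants are uniform over $\mathcal D_{\alpha,s}(K)$. □

## 4 Lower bounds

Let $\mathcal T_m$ be the space of real trigonometric polynomials of period one with frequencies $k\in2\mathbb Z\times\mathbb Z^{d-1}$ such that $\prod_i(1+|k_i|)\le2^m$. Its dimension $D_m$ is of order $J_m$, and its elements have period $1/2$ in $x_1$. Since the periodic Sobolev space embeds in $H^\alpha[0,1]$,

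$$\|u\|_{\mathbb B^\alpha}\lesssim2^{\alpha m}\|u\|_2,\qquad u\in\mathcal T_m. \tag{4.1}$$

The next lemma is a standard combination of the Salem–Zygmund argument and a volume comparison.

**Lemma 4.1** *There are a constant $C_1$ and sets $\mathcal U_m\subset\mathcal T_m$ with at least $2^{D_m-1}$ elements such that $\|u\|_2\le1$, $\|u\|_\infty\le C_1\sqrt m$ and $\|u-u'\|_2\ge1/2$ for distinct $u,u'\in\mathcal U_m$.*

**Proof:** Let $u$ be uniformly distributed on the $L_2$-unit ball of $\mathcal T_m$. Evaluation at a point is a functional of norm $\sqrt{D_m}$, so $u(x)$ is sub-Gaussian with a universal constant. By Bernstein's inequality, $\|u\|_\infty$ is at most twice the maximum of $|u|$ over a fixed grid of $O(2^{dm})$ points. For large $C_1$ the set where $\|u\|_\infty\le C_1\sqrt m$ therefore fills at least half of the ball. By comparing volumes, a maximal $1/2$-separated subset of it has at least $2^{D_m-1}$ elements. □

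In the rest of this section, and in the proof of Theorem 2.3, we put

$$\sigma=c2^{-\alpha m},\qquad b=C_1\sigma\sqrt m,\qquad f_u=2b+\sigma u,\quad u\in\mathcal U_m. \tag{4.2}$$

By (4.1) we can fix $c$ so small that all $f_u$ lie in $\mathbb B_1^\alpha$. As $b\le f_u\le3b$, the mean value theorem gives

$$h(f_u^s,f_{u'}^s)\asymp b^{s/2-1}\sigma\asymp\delta_m,\qquad u\ne u'. \tag{4.3}$$

**Proof of Theorem 2.2:** Fix a smooth function $\phi\ge0$ of $x_1$ that vanishes for $x_1\le1/2$ and has integral one. Put $z_u=\int(\phi+f_u)^s$ and $p_u=(\phi+f_u)^s/z_u$. Then $1\le z_u\lesssim1$ and $|z_u-z_{u'}|\lesssim\sigma$. Moreover $p_u\in\mathcal D_{\alpha,s}(K_0)$ for $K_0=1+\|\phi\|_{\mathbb B^\alpha}$.

By periodicity, half of $h^2(f_u^s,f_{u'}^s)$ comes from the set $\{x_1<1/2\}$, where $\phi=0$. Since $b\to0$, it follows that for large $m$ and $u\ne u'$,

$$h(p_u,p_{u'})\ge c'b^{s/2-1}\sigma-Cb^{s/2}\sigma\gtrsim\delta_m.$$

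On the other hand $\phi+f_u\ge b$, whence $h(p_u,p_{u'})\lesssim b^{s/2-1}\sigma+\sigma\lesssim\delta_m$. The ratios $p_u/p_{u'}$ are uniformly bounded, so the Kullback–Leibler divergences are $O(\delta_m^2)$.

Take $m=m_n$. The divergences between the product measures are then at most $C\kappa J_m$, with $C$ free of $\kappa$. For small $\kappa$ this is less than $\frac14\log\#\mathcal U_m$. By Fano's inequality every estimator has maximal risk at least a multiple of $\delta_m^2$. Apply (1.3). □

## 5 Auxiliary lemmas and proofs

In Lemmas 5.1–5.5 all constants depend on $r$ and $d$ only. For given $m$ and real $t$ define

$$\|f\|_{[t]}^2=\sum_\psi2^{2t(l_\psi-m)_+}f_\psi^2.$$

These norms increase with $t$, and $\langle f,g\rangle\le\|f\|_{[t]}\|g\|_{[-t]}$. We call $\mathcal F\subset L_2$ *admissible* if its elements are nonnegative and its $\|\cdot\|_{[\bar a]}$-diameter is at most one. The *cost* of a partition is the logarithm of its number of cells.

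We use Sudakov's inequality and its dual form (Ledoux and Talagrand (1991), Section 3.3). Let $\xi_i$ be independent standard normal variables.

- **(S1)** A set $T\subset\ell_2$ has a partition into cells of diameter at most $\epsilon$ at cost at most $C\epsilon^{-2}\big(\mathbb E\sup_{t\in T}\sum_i\xi_it_i\big)^2$. The expected supremum may be computed over finite subsets of $T$.
- **(S2)** If $\sum_i\xi_ie_i$ converges in mean in a Banach space, then $\{\sum_it_ie_i:\sum_it_i^2\le1\}$ has a partition into cells of diameter at most $\epsilon$ at cost at most $C\epsilon^{-2}\big(\mathbb E\|\sum_i\xi_ie_i\|\big)^2$.

The first lemma collects the usual entropy upper bounds in the form that we need.

**Lemma 5.1** *At cost $O(J_m)$ the set $\mathcal G_{r,m}$ can be partitioned into cells of $\|\cdot\|_{[\bar a]}$-diameter at most $1$ and $\|\cdot\|_\infty$-diameter at most $\sqrt m$.*

**Proof:** For $l\le m$ the coefficients of level $l$ lie in a Euclidean ball of radius $2^{r(m-l)}$ and dimension $O(J_l)$. Split this ball into sets of diameter at most $2^{l-m-1}$. The total cost is of order $\sum_{l\le m}J_l(m-l+1)\lesssim J_m$. The resulting cells have squared $\|\cdot\|_{[\bar a]}$-diameter at most $1/3+1/4$, where the second term accounts for the levels above $m$.

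Next consider $G=\sum_\psi2^{-\bar a(l_\psi-m)_+}\xi_\psi\psi$. Its part of level $l$ has pointwise variance $O(2^{-2\bar a(l-m)_+}J_l)$. This part is a polynomial on each of $2^{d(l+1)}$ cubes, so its uniform norm is bounded by a multiple of its maximum modulus over $O(2^{dl})$ fixed points. Thus

$$\mathbb E\|G\|_\infty\lesssim\sum_l2^{-\bar a(l-m)_+}\sqrt{(l+1)J_l}\lesssim\sqrt{mJ_m}.$$

Every cell lies in a translate of the $\|\cdot\|_{[\bar a]}$-unit ball. Refine it by (S2), with $\epsilon=\sqrt m$. □

Nonnegativity is exploited through the next lemma.

**Lemma 5.2** *Let $\mathcal F$ be admissible, let $A$ be measurable, and let $\theta,\epsilon>0$. Suppose that $\int_Af\le\theta\sqrt m$ for all $f\in\mathcal F$. Then $\mathcal F$ has a partition with $\|(f-f')1_A\|_{[-a]}\le\epsilon$ within cells, at cost at most*

$$CJ_m(\theta/\epsilon)^2\log^{2d+2}(2+1/\theta).$$

**Proof:** Put $w_l=2^{-a(l-m)_+}$ and $L=\lceil8\log_2(2+1/\theta)\rceil$, so that $2^{-L/8}\le\theta$. Because $a>1/2$, we have $\sum_\psi w_{l_\psi}^2\lesssim J_m$. By (S1) it suffices to show, for finite $\mathcal F$, that

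$$\mathbb E\max_{f\in\mathcal F}\sum_\psi w_{l_\psi}\xi_\psi\int_Af\psi\lesssim L^{d+1}\theta\sqrt{J_m}. \tag{5.1}$$

The expected maximum of a centred process that is linear in $f$ is unchanged if $f$ is replaced by $f-f_0$, for a fixed $f_0\in\mathcal F$. We use this twice.

*Truncation.* Let $\zeta_\psi=\xi_\psi1\{|\xi_\psi|\le L\}$. We have $\mathbb E(\xi_\psi-\zeta_\psi)^2\lesssim2^{-L}$ and $\|f-f_0\|_2\le1$. By the Cauchy–Schwarz inequality, replacing $\xi_\psi$ by $\zeta_\psi$ changes the left side of (5.1) by $O(2^{-L/2}\sqrt{J_m})$, which is acceptable.

For $x,y\in\mathcal X$ let $k_i$ be the largest integer such that $x_i$ and $y_i$ share a dyadic interval of length $2^{-k_i}$, and put $\tau=\sum_ik_i$. The points $x$ and $y$ share a box of shape $j$ exactly when $j\le k$ coordinatewise. The set $\{\tau=t\}\subset\mathcal X^2$ has measure at most $(t+1)^{d-1}2^{-t}$. Counting either $j$ or $k-j$ shows that, for $l\le\tau$,

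$$\#\{j\le k:|j|=l\}\le\min(l+1,\tau-l+1)^{d-1}. \tag{5.2}$$

The random functions $g_j=2^{-|j|/2}\sum_{j_\psi=j}\zeta_\psi\psi$ are independent and centred. For a constant $C_0\ge1$ they satisfy

$$|g_j|\le C_0L,\qquad|\mathbb Eg_j(x)g_j(y)|\le C_01\{j\le k\}.$$

*The Riesz product.* Split the shapes of level $l$ into at most $L^d$ classes, according to the residues of their coordinates modulo $L$. For one class $\Gamma$ define

$$\beta=\frac1{10C_0L(l+1)^{(d-2)/2}},\qquad Z=\prod_{j\in\Gamma}(1-\beta g_j)-1+\beta\sum_{j\in\Gamma}g_j.$$

The product is nonnegative, so that $\beta\sum_{j\in\Gamma}g_j\le1+Z$. Multiply by $f1_A\ge0$ and integrate. Since $Z$ is centred and $\|f-f_0\|_{[a]}\le1$, we obtain

$$\beta\,\mathbb E\max_f\int_Af\sum_{j\in\Gamma}g_j\le\theta\sqrt m+\mathbb E\|Z1_A\|_{[-a]}. \tag{5.3}$$

*The remainder.* By independence,

$$\mathbb EZ(x)Z(y)=\sum_{S\subset\Gamma,\ \#S\ge2}\ \prod_{j\in S}\beta^2\,\mathbb Eg_j(x)g_j(y).$$

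Let $\nu$ be the number of $j\in\Gamma$ with $j\le k$. The sum vanishes unless $\nu\ge2$. Distinct $j,j'\in\Gamma$ satisfy $|j\vee j'|\ge l+L$, so $\nu\ge2$ forces $\tau\ge l+L$. In that case the sum is bounded in absolute value by $\omega^2e^\omega$, where $\omega=C_0\beta^2\nu$. By (5.2) we have both $\omega\le(\tau-l+1)/100$ and $\omega\le C_0\beta^2(\tau-l+1)^{d-1}$. Hence

$$|\mathbb EZ(x)Z(y)|\lesssim\beta^42^{(\tau-l)/4}1\{\tau\ge l+L\}.$$

Another application of (5.2) gives

$$\sum_\psi w_{l_\psi}^2|\psi(x)\psi(y)|\lesssim\sum_{l'\le\tau}w_{l'}^22^{l'}(\tau-l'+1)^{d-1}\lesssim2^{\tau\wedge m}\big(1+(\tau-m)_+\big)^{d-1}.$$

The integral of the right side over $\{\tau=t\}$ is at most a multiple of $m^{d-1}2^{-(t-m)_+/2}\le m^{d-1}2^{(m-t)/2}$. Writing the squared norm as a double integral over $A\times A$, we conclude that

$$\mathbb E\|Z1_A\|_{[-a]}^2\lesssim\beta^4m^{d-1}\sum_{t\ge l+L}2^{(m-t)/2+(t-l)/4}\lesssim\beta^4m^{d-1}2^{(m-l)/2-L/4}.$$

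*Summation.* By (5.3) and $\beta\le1$, the class $\Gamma$ contributes to the truncated version of (5.1) at most a multiple of

$$w_l2^{l/2}\Big(L(l+1)^{(d-2)/2}\theta\sqrt m+m^{(d-1)/2}2^{(m-l)/4-L/8}\Big).$$

As $a>1/2$, the sum of this expression over $l\ge0$ is $O(L\theta\sqrt{J_m})$. There are at most $L^d$ classes on each level, and (5.1) follows. □

Lemma 5.2 controls only a weak norm. Combined with the inequality $\|u1_A\|_2^2\le\|u\|_{[a]}\|u1_A\|_{[-a]}$, it gives at small cost a squared $L_2$-error slightly larger than $\theta$. We need one slightly smaller than $\theta$, and the next two lemmas supply the gain. The first is a dyadic form of the estimate of Solyanik (1993). Its proof iterates over the coordinates, as in Hagelstein and Parissis (2013).

**Lemma 5.3** *For every Borel set $E\subset\mathcal X$ and $0<\eta\le1$ there is a Borel set $F\subset E$ with $|E\setminus F|\le d\eta$, such that $|E\cap R|\ge\eta^d|R|$ for every box $R$ that meets $F$.*

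**Proof:** Put $F_0=E$. Obtain $F_i$ from $F_{i-1}$ by deleting all dyadic segments parallel to the $i$th axis in which $F_{i-1}$ has relative length less than $\eta$. On each line the maximal such segments are disjoint, so $|F_{i-1}\setminus F_i|\le\eta$.

Let $R=I_1\times\dots\times I_d$. By induction on $i$ and Fubini's theorem, if $x\in F_i\cap R$, then $E$ has relative measure at least $\eta^i$ in $I_1\times\dots\times I_i\times\{(x_{i+1},\dots,x_d)\}$. Take $F=F_d$. □

The second lemma says that multiplication by $1_E$ is nearly diagonal in our basis, whatever the set $E$.

**Lemma 5.4** *Let $E$ be measurable, and put*

$$e_\psi=\frac{|E\cap R_\psi|}{|R_\psi|},\qquad T_{\psi\psi'}=\int_E\psi\psi'-e_\psi1\{\psi=\psi'\}.$$

*Then $\sum_{l_\psi,l_{\psi'}\le m'}T_{\psi\psi'}^2\lesssim J_{m'}/m'$ for every $m'\in\mathbb N$.*

**Proof:** In $L_2[0,1)$ let $V_l$ be the orthogonal projection onto the functions that are constant on dyadic intervals of length $2^{-l}$. Let $U_l$ be the orthogonal projection onto the functions that are polynomials of degree less than $2r$ on dyadic intervals of length $2^{-l-1}$. The operator $U_l-V_l$ vanishes on the range of $V_l$. For $k\ge l$, approximation of polynomials by step functions gives

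$$\|(U_l-V_l)(V_{k+1}-V_k)\|\le\|(I-V_k)U_l\|\lesssim2^{l-k}.$$

Thus $\|(U_l-V_l)g\|_2\lesssim\sum_{k\ge l}2^{l-k}\|(V_{k+1}-V_k)g\|_2$. Young's inequality yields $\sum_l\|(U_l-V_l)g\|_2^2\lesssim\|g\|_2^2$.

Let $c_i(l)$ be the squared $L_2$-norm of the function obtained by applying $U_l-V_l$ to $1_E$ in the $i$th variable. By the preceding bound, $\sum_lc_i(l)\lesssim1$. For a shape $q$ let $U_q$ and $V_q$ be the tensor products of the $U_{q_i}$ and of the $V_{q_i}$. Telescoping over the coordinates gives

$$\|(U_q-V_q)1_E\|_2^2\le d\sum_ic_i(q_i).$$

Let $\psi$ and $\psi'$ have shapes $j$ and $j'$. If their boxes are disjoint, then $T_{\psi\psi'}=0$. Otherwise the boxes intersect in a box $Q$ of shape $q=j\vee j'$. The product $\psi\psi'$ vanishes off $Q$, belongs to the range of $U_q$, and has integral $1\{\psi=\psi'\}$. Therefore

$$T_{\psi\psi'}=\int_Q\psi\psi'\,(U_q-V_q)1_E,\qquad\|\psi\psi'\|_2^2\lesssim2^{|j|+|j'|-|q|}=2^{|j\wedge j'|}.$$

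Given $j$ and $j'$, each $Q$ arises from a bounded number of pairs. By the Cauchy–Schwarz inequality, the sum of $T_{\psi\psi'}^2$ over the pairs with these shapes is at most a multiple of

$$2^{|j\wedge j'|}\sum_i\big(c_i(j_i)+c_i(j_i')\big).$$

By symmetry it is enough to sum the terms with $c_i(j_i)$. If $|j'|\le m'$ and $|j\wedge j'|=|j|-t$, then $\sum_i|j_i'-j_i|\le m'-|j|+2t$. Summing over $t\ge0$ gives

$$\sum_{|j'|\le m'}2^{|j\wedge j'|}\lesssim2^{|j|}(m'-|j|+1)^d.$$

Finally, at most $(l+1)^{d-2}$ shapes of level $l$ have a prescribed $i$th coordinate. The total is thus bounded by a multiple of $\sum_{l\le m'}2^l(m'-l+1)^d(l+1)^{d-2}\lesssim J_{m'}/m'$. □

**Lemma 5.5** *There is a constant $\gamma>0$ with the following property. Let $\mathcal F$ be admissible, let $E$ be a Borel set, and let $1/m\le\theta\le1$. Suppose that $\|f1_E\|_2\le3\theta\sqrt m$ for all $f\in\mathcal F$. Then, at cost $O(\theta^\gamma J_m)$, the set $\mathcal F$ has a partition with $\|(f-f')1_E\|_2^2\le\theta^{1+\gamma}$ within cells.*

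**Proof:** Put $\gamma=\min\{1/(128d),(1-a/\bar a)/64\}$ and $\eta=\theta^{1/(32d)}$, and take $F$ from Lemma 5.3. Since $\sqrt\eta\le\theta^{2\gamma}$, the Cauchy–Schwarz inequality gives

$$\int_Ff\le3\theta\sqrt m,\qquad\int_{E\setminus F}f\le3\sqrt d\,\theta^{1+2\gamma}\sqrt m.$$

Apply Lemma 5.2 to both sets. At a cost of order $J_m\theta^{2\gamma}\log^{2d+2}(2+1/\theta)\lesssim\theta^\gamma J_m$, we can arrange that all differences $u=f-f'$ within cells satisfy

$$\|u1_F\|_{[-a]}\le\tfrac15\theta^{1-\gamma},\qquad\|u1_{E\setminus F}\|_{[-a]}\le\tfrac15\theta^{1+\gamma}. \tag{5.4}$$

Let $m'=m+\lceil\frac18\log_2(1/\theta)\rceil$, and let the matrix $T$ of Lemma 5.4 act on the coefficients of levels up to $m'$. Its squared Hilbert–Schmidt norm is at most a multiple of

$$J_{m'}/m'\lesssim4^{m'-m}J_m/m\lesssim\theta^{3/4}J_m,$$

where we used that $1/m\le\theta$. For the image of a Euclidean unit ball under $T$, the expected supremum in (S1) is at most the Hilbert–Schmidt norm. At a further cost $O(\theta^{1/4}J_m)$ we can therefore ensure that $\|Tu\|\le\theta^{1/4}$ within cells.

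Fix such a difference $u$. As $\|u\|_{[a]}\le1$, (5.4) implies

$$\|u1_{E\setminus F}\|_2^2=\langle u,u1_{E\setminus F}\rangle\le\tfrac15\theta^{1+\gamma},\qquad\|u1_E\|_2^2\le\theta^{1-\gamma}. \tag{5.5}$$

Let $u^\circ$ be the part of the expansion of $u$ with levels up to $m'$. Then $\|u-u^\circ\|_2\le2^{-(m'-m)/2}\le\theta^{1/16}$. For $l_\psi\le m'$ we have $e_\psi u_\psi=\langle u^\circ1_E,\psi\rangle-(Tu)_\psi$, so that

$$\Big(\sum_{l_\psi\le m'}e_\psi^2u_\psi^2\Big)^{1/2}\le\|u1_E\|_2+\|u-u^\circ\|_2+\|Tu\|\le3\theta^{1/16}.$$

Now let $\tilde u$ be the sum of the terms $u_\psi\psi$ whose boxes meet $F$. Then $\tilde u=u$ almost everywhere on $F$, and all these terms have $e_\psi\ge\eta^d=\theta^{1/32}$. Hence

$$\|\tilde u\|_2\le3\theta^{1/32}+\|u-u^\circ\|_2\le4\theta^{1/32}.$$

By Hölder's inequality, $\|\tilde u\|_{[a]}\le\|\tilde u\|_2^{1-a/\bar a}\|\tilde u\|_{[\bar a]}^{a/\bar a}\le4\theta^{2\gamma}$. Using (5.4) once more, we find

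$$\|u1_F\|_2^2=\langle\tilde u,u1_F\rangle\le\tfrac45\theta^{1+\gamma}.$$

Add this to the first bound in (5.5). □

**Proof of Proposition 3.1:** Put $\theta_i=2^{-i}$, $b_i=\theta_i\sqrt m$ and $i^*=\lfloor\log_2m\rfloor$, so that $1/m\le\theta_{i^*}<2/m$. We construct successively finer partitions of the nonnegative part of $\mathcal G_{r,m}$, in stages $i=0,\dots,i^*$. To every cell of stage $i$ we attach one of its elements $f_i$ and a set $E_i$, in such a way that

$$\|(f-f_i)1_{E_i}\|_2^2\le\theta_i^{1+\gamma}\qquad\text{for all }f\text{ in the cell}. \tag{5.6}$$

At stage $0$ use Lemma 5.1 and $E_0=\mathcal X$. All cells are then admissible.

Given a cell of stage $i<i^*$, put $E_{i+1}=E_i\cap\{f_i\le b_{i+1}\}$. By (5.6) and $\theta_{i+1}\ge1/m$, every $f$ in the cell satisfies

$$\|f1_{E_{i+1}}\|_2\le b_{i+1}+\sqrt{2\theta_{i+1}}\le3\theta_{i+1}\sqrt m.$$

Lemma 5.5 splits the cell into cells that satisfy (5.6) at stage $i+1$, for any choice of their representatives. The cost of the final partition is at most a multiple of $J_m\sum_i\theta_i^\gamma\lesssim J_m$.

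A final cell and its ancestors determine functions $f_0,\dots,f_{i^*}$ and sets $E_0\supset\dots\supset E_{i^*}$. Define

$$v=\sum_{i<i^*}f_i1_{E_i\setminus E_{i+1}}+(f_{i^*}+b_{i^*})1_{E_{i^*}},$$

and let $\mathcal V_{r,m}$ consist of these functions. We have $v>b_{i+1}$ on $E_i\setminus E_{i+1}$, and $v\ge b_{i^*}\ge m^{-1/2}$ throughout. For $f$ in the final cell, (5.6) gives

$$\int\frac{(f-v)^2}v\le\sum_{i<i^*}\frac{\theta_i^{1+\gamma}}{b_{i+1}}+\frac{2\theta_{i^*}}{b_{i^*}}+2b_{i^*}\le\frac{2\sum_i\theta_i^\gamma+6}{\sqrt m}.$$

Similarly, $\|f-v\|_2^2\le2\sum_i\theta_i+2b_{i^*}^2\lesssim1$. Finally $f$ and all $f_i$ lie in one cell of stage $0$, so that $\|f-v\|_\infty\le\sqrt m+b_{i^*}\le2\sqrt m$. □

**Proof of Theorem 2.3:** We have $h^2(f^s,v^s)\le\int v^{s-2}(f-v)^2$. So (3.3) gives $\log N(C\delta_m,\mathcal Q_{\alpha,s},h)\lesssim J_m$. Lemma 4.1 and (4.3) give $\log N(c\delta_m,\mathcal Q_{\alpha,s},h)\gtrsim J_m$ for large $m$. Since $\delta_m$ decreases geometrically and $J_{m+1}\asymp J_m$, these bounds imply (2.1).

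For (2.2) we use the notation (4.2). It suffices to show that the bracketing entropy is $O(J_m)$ at a large multiple of $b^{s/2}$, and at least of order $J_m$ at a small multiple.

By (3.2) and Lemma 5.1, the nonnegative part of $\mathbb B_1^\alpha$ splits at cost $O(J_m)$ into cells of uniform diameter at most $Cb$. For $f,f'$ in one cell, $(f'+Cb)^s$ dominates $f^s$ and has Hellinger distance at most $(2Cb)^{s/2}$ from it. This proves the upper bound.

For the lower bound, suppose that $w\ge f_u^s$ and $h(w,f_u^s)\le\kappa b^{s/2}$ for all $u$ in a nonempty set $\mathcal U'\subset\mathcal U_m$. The same then holds for $w\wedge(3b)^s$. The function $g=w^{1/s}\wedge3b$ takes values in $[b,3b]$, and by the mean value theorem

$$g\ge f_u,\qquad\|g-f_u\|_2\lesssim\kappa b\asymp\kappa\sigma\sqrt m,\qquad u\in\mathcal U'.$$

By (3.1) and (4.1) we have $\|u\|_{[\bar a]}\lesssim\|u\|_2$ on $\mathcal T_m$. Since $\|u\|_2^2\le\|u\|_{[a]}\|u\|_{[-a]}$, also $\|u\|_{[-a]}\gtrsim\|u\|_2$ on $\mathcal T_m$. For a large constant $C_2$ the functions $(g-f_u)/(C_2\sigma)$, $u\in\mathcal U'$, therefore form an admissible set. They have integrals $O(\kappa\sqrt m)$, and are separated by a positive constant in $\|\cdot\|_{[-a]}$. Lemma 5.2 with $A=\mathcal X$ gives

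$$\log\#\mathcal U'\lesssim J_m\kappa^2\log^{2d+2}(2+1/\kappa).$$

For small $\kappa$ this makes $\log\#\mathcal U'\le D_m/4$. At least $2^{D_m-1}e^{-D_m/4}$ brackets are then needed to cover the functions $f_u^s$, which proves the lower bound. □
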